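# Ambiguity Function Shaping With Phase-Only Codes: A Worst-Case Guarantee and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how deeply a continuous-phase radar code of length $N$ can suppress interference occupying $K$ range-Doppler resolution cells, placed arbitrarily at lags between $1$ and $N/2$. Let $\psi(\Lambda)=\sqrt{\Lambda\log(2+\Lambda)}$. For $K$ up to a constant times $N/\log N$, a randomized polynomial-time algorithm lowers the interference power, relative to a random code, by a factor $C\exp[-\gamma\psi(N/(K\log N))]$, where $C$ and $\gamma$ are absolute constants. The remaining sidelobes keep the order they have for a random code. Conversely, for large $N$ and $K\ge2\log N$, there are $K$-cell scenarios in which no phase-only code beats the factor $\gamma\exp[-C\psi(N/K)]$. The worst-case suppression law is thus determined up to constants and one factor $\log N$ in the number of cells. The same algorithm realizes exactly any prescribed sidelobe levels, from zero up to the random-code level, on order $N/\log N$ bins at such lags, provided that bins sharing a lag are separated in Doppler.**

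***Index Terms*—Cognitive radar, ambiguity function synthesis, constant modulus, worst-case performance, concentration of measure.**

## I. Introduction

A cognitive radar that knows where interference lies in the range-Doppler plane should transmit a waveform whose ambiguity function is small there. Aubry, De Maio, Jiang, and Zhang [1] cast this task as the minimization of a quartic polynomial over phase-only codes. They placed it in an NP-hard class, obtained deep notches numerically through block improvement, and asked for an algorithm with a worst-case guarantee. Behind that request is a question as old as ambiguity function synthesis [2]: how much of the plane can one waveform clear, and how deeply, when the environment chooses the region?

Earlier results address parts of this question. Volume arguments limit the clear area around the origin [3], and refined bounds hold for rectangular zones [4]. Algebraic codes give periodic zero-ambiguity zones [5] and aperiodic low-ambiguity zones [4] of special shapes. Iterative designs accept general weights [1], [6], [7], but their analyses establish monotonicity, local convergence, or stationarity, and do not bound the level attained. In continuous time and without a modulus constraint, a bounded regular open set becomes a hole of an ambiguity function after sufficient shrinking and a translation [8].

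For a single lag, the problem concerns polynomials with unimodular coefficients. Their zeros and their size on arcs are studied in [9]–[11], and the scale $\sqrt N$ already appears in [11]. Several lags give coupled quadratic equations. The solvability criterion of Barvinok and Rudelson [12] covers at most order $\sqrt N$ such equations, and it supplies neither a constant-modulus solution nor an algorithm.

In this work, we prove a guarantee for arbitrary interference maps, a converse of the same functional form, and an exact synthesis theorem. The guarantee bounds the interference power itself; it is not an approximation ratio. The results concern continuous phases and long codes, and the constants are not optimized.

The algorithm corrects the phases of a random code. Its analysis shows that every iterate is a Lipschitz function of that code on a set of high probability. A frequency-shift symmetry centers the iterate, and concentration then keeps it in the region where the Lipschitz bound can be renewed. The size parameter we use bounds the matrix norm considered in [12]. The scale $N/\log N$ is the one at which Pfander and Rauhut [13] showed that time-frequency shifts of a random code are well conditioned.

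The paper is organized as follows. Section II formulates the problem. Section III presents the algorithm and its convergence theorem. Section IV gives the performance results, and Section V concludes. Proofs are in the Appendix.

### A. Notation

We write $j=\sqrt{-1}$, and $(\cdot)^T$, $\bar{(\cdot)}$, $(\cdot)^\dagger$ for transpose, conjugate, and conjugate transpose. The Hadamard product is $\odot$, and $D_x=\mathrm{diag}(x)$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Vectors are indexed from $0$, and $e_n$ is a standard basis vector. For a random variable, $\|Y\|_{(q)}=(\mathbb E|Y|^q)^{1/q}$. Logarithms are natural. The letters $C$ and $\gamma$ denote positive absolute constants that may change from line to line. Throughout, $N$ exceeds an absolute constant.

## II. System Model & Problem Formulation

Let $\Omega=\{s\in\mathbb C^N:|s(n)|=1\text{ for all }n\}$. For a lag $1\le r<N$, put $N_r=N-r$ and define $y_r(s),a_\nu\in\mathbb C^{N_r}$ by

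$$y_r(s)(n)=s(n+r)\bar s(n),\qquad a_\nu(n)=e^{j2\pi\nu n}.$$

The aperiodic range-Doppler response is $A_s(r,\nu)=a_\nu^\dagger y_r(s)$, and the ambiguity function of [1] is $|A_s|^2/N$. We omit $r=0$, since that cut is the same for all $s\in\Omega$.

An *interference map* is a finite list of bins $(r_i,\nu_i)$ with powers $p_i\ge0$. The frequencies are arbitrary points of $\mathbb R/\mathbb Z$. The design problem of [1] is

$$\min_{s\in\Omega}\ \phi(s),\qquad \phi(s)=\sum_ip_i|A_s(r_i,\nu_i)|^2. \tag{1}$$

Independent uniform phases give $\mathbb E\phi=\sum_ip_iN_{r_i}$. This is the reference level, available with no knowledge of the environment.

A *cell* is a set $\{r\}\times[\nu-\frac1{2N},\nu+\frac1{2N}]$. It may contain any number of bins. The *cost* of a family of cells, or of bins, is the sum of $1/N_r$ over its members. Thus $K$ cells at lags up to $N/2$ cost at most $2K/N$.

The worst-case normalized residual is

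$$\Phi(N,K)=\sup\ \min_{s\in\Omega}\frac{\phi(s)}N,$$

where the supremum runs over maps of total power one contained in at most $K$ cells at lags $1\le r\le N/2$. The random code shows that $\Phi\le1$.

## III. Design Issues

We replace (1) with linear conditions on the lag products. For each $r$, choose a subspace $W_r\subseteq\mathbb C^{N_r}$ of dimension $k_r\ge0$, with orthogonal projector $\Pi_r$. Choose also a linear map $\Gamma_r:\mathbb C^{k_r}\to W_r$ with $\|\Gamma_r\|\le\sqrt2$. We seek a code satisfying

$$\Pi_ry_r(s)=\Gamma_rz_r\quad\text{for all }r, \tag{2}$$

where the vectors $z_r$ have unimodular entries. Nulling corresponds to $\Gamma_r=0$. The size of the system is measured by its *load*

$$\eta=2\sum_r\max_n\|\Pi_re_n\|^2 .$$

Regard $\mathcal W=\bigoplus_rW_r$ as a real Euclidean space. For $c=(c_r)\in\mathcal W$, let $M_c$ be the Hermitian matrix with zero diagonal and $M_c(n+r,n)=c_r(n)/\sqrt2$. Set

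$$F(s)=\sqrt2\,(\Pi_ry_r(s))_r,\qquad b(z)=\sqrt2\,(\Gamma_rz_r)_r .$$

Then $\|M_c\|_F=\|c\|$ and $\langle c,F(s)\rangle=s^\dagger M_cs$, and (2) reads $F(s)=b(z)$. With the exponential taken entrywise, define

$$S(x,c)=x\odot\exp\big(j\,\Im(\bar x\odot M_cx)\big).$$

**Algorithm RPC: Random-start phase correction**

0. (Initialization): Draw all entries of $x\in\Omega$ and $z=(z_r)$ independently and uniformly on the unit circle. Set $c_0=0$ and $t=0$.
1. (Phase Correction): Set $s_t=S(x,c_t)$.
2. (Update): Set $c_{t+1}=c_t-\alpha\big(F(s_t)-b(z)\big)$.
3. (Iteration): Increase $t$ and return to step 1.

**Theorem 3.1:** There are absolute constants $\alpha,\eta_0>0$ with the following property. If $\eta\log N\le\eta_0$, there is an event $\mathcal E$ of probability at least $1-N^{-10}$ such that:

1. On $\mathcal E$, the iterates converge to a solution $s^\star\in\Omega$ of (2), and $\|s_t-s^\star\|\le C\sqrt N e^{-\gamma t}$.
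2. On $\mathcal E$,
$$\|s^\star-x\|_\infty\le C\sqrt{\eta\log N},\qquad \max_{r\ge1,\ \nu}|A_{s^\star}(r,\nu)|\le C\sqrt{N\log N}.$$
3. For every $r$ and $a\in\mathbb C^{N_r}$, we have $\mathbb E\big[\mathbf 1_{\mathcal E}|a^\dagger y_r(s^\star)|^2\big]\le C\|a\|^2$.

*Proof:* See Appendix B. ∎

*Computational Complexity Issues:* The real dimension of $\mathcal W$ is $m=2\sum_rk_r\le\eta N$. Given orthonormal bases of the $W_r$, one iteration takes $O(N(m+1))$ arithmetic operations and $N$ exponentials. Accuracy $\epsilon$ requires $O(\log(N/\epsilon))$ iterations.

## IV. Performance Assessment

We first let the designer protect any family of cells of small cost, for instance those with the strongest returns.

**Theorem 4.1:** There is an absolute constant $w_0>0$ with the following property. Take any interference map and any nonempty family of cells of cost $w\le w_0/\log N$. Let $P_{\rm in}$ and $P_{\rm out}$ be the total powers inside and outside these cells, and put $\Lambda=1/(w\log N)$. One eigendecomposition per lag yields subspaces $W_r$ for which, with probability at least $0.9$, Algorithm RPC converges and

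$$\phi(s^\star)\le CN\Big(P_{\rm in}\,e^{-\gamma\psi(\Lambda)}+P_{\rm out}\Big),\qquad \max_{r\ge1,\ \nu}|A_{s^\star}(r,\nu)|\le C\sqrt{N\log N}. \tag{3}$$

The same bounds hold for $s_t$ once $t\ge C(\log N+\psi(\Lambda))$.

*Proof:* See Appendix C. ∎

No condition is placed on the shape of the region or on the spacing of the bins. In particular, the theorem covers oversampled Doppler grids such as the one in [1]. The next result shows that the function $\psi$ belongs to the problem itself.

**Theorem 4.2:** For every $K\ge2\log N$,

$$\gamma\exp\Big[-C\psi\Big(\frac NK\Big)\Big]\ \le\ \Phi(N,K)\ \le\ C\exp\Big[-\gamma\psi\Big(\frac N{K\log N}\Big)\Big]. \tag{4}$$

*Proof:* See Appendix D. ∎

Thus every region of $o(N/\log N)$ cells at lags up to $N/2$ can be suppressed by an unbounded factor. For each fixed $\kappa>0$, some maps on $\kappa N$ cells allow only a bounded gain.

For separated bins, the ambiguity function can be prescribed exactly.

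**Theorem 4.3:** Let the bins $(r_i,\nu_i)$ have cost at most $\eta_0/(4\log N)$. Suppose that any two bins at the same lag $r$ are at least $2/N_r$ apart in Doppler. For any levels $0\le t_i\le\sqrt{N_{r_i}}$, there are explicit $W_r,\Gamma_r$ for which Algorithm RPC converges, with probability at least $1-N^{-10}$, to a code with

$$|A_{s^\star}(r_i,\nu_i)|=t_i\quad\text{for all }i.$$

In particular, for every map supported on these bins, the optimal value of (1) is zero and the algorithm converges to a global minimizer.

*Proof:* See Appendix E. ∎

*Remark 1:* The number of bins in Theorem 4.3 is optimal up to a factor of order $\log N$. Let $Q=\lceil N/4\rceil$, and take the at most $N+3$ separated bins $(r,h/Q)$ with $1\le r\le4$ and $0\le h<Q$. If all were nulled, Fourier inversion would give $\sum_{n\equiv a\ (\mathrm{mod}\ Q)}y_r(s)(n)=0$ for every $a$. The five nonzero vectors $(s(a+Qi))_{i=0}^3$, $0\le a\le4$, padded with zeros where necessary, would then be orthogonal in $\mathbb C^4$. This is a discrete form of the volume obstruction in [3], [4].

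## V. Conclusion

We have given a polynomial-time algorithm with a worst-case guarantee for the continuous-phase design problem of [1]. Its suppression exponent has the same form as the best possible worst-case exponent, with $K$ replaced by $K\log N$. For separated bins it achieves exact synthesis. We have not determined whether the factor $\log N$ can be removed, or what the corresponding law is for finite alphabets.

## Appendix

Auxiliary symbols are local to each appendix.

### A. Probabilistic Tools

Let $g$ be a standard Gaussian vector in the relevant real Euclidean space, independent of all other variables. Let $\mathcal N$ be a seminorm and $q\ge2$. We use four known facts.

**(T1)** If $f\ge0$ is $\kappa$-Lipschitz, then $\|f(g)\|_{(q)}\le\mathbb Ef(g)+C\kappa\sqrt q$ [14].

**(T2)** For $d_1\times d_2$ matrices, $\mathbb E\|\sum_ig(i)A_i\|\le\sqrt{2v\log(d_1+d_2)}$, where $v=\max\{\|\sum_iA_iA_i^\dagger\|,\|\sum_iA_i^\dagger A_i\|\}$ [15, Thm. 4.1.1].

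**(T3)** (Maurey–Pisier [14, Thm. 2.2].) For a locally Lipschitz, integrable, vector-valued $f$ and a convex $\Psi$,
$$\mathbb E\Psi\big(f(g')-\mathbb Ef\big)\le\mathbb E\Psi\big(\tfrac\pi2Df(g')g\big),$$
where $g'$ is an independent copy of $g$.

**(T4)** (Kirszbraun [16].) A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

For a linear map $T$, a standard Gaussian vector multiplied by $\|T\|$ has the law of $Tg$ plus an independent centered Gaussian vector. Jensen's inequality therefore gives

$$\|\mathcal N(Tg)\|_{(q)}\le\|T\|\,\|\mathcal N(g)\|_{(q)}. \tag{5}$$

A uniform phase is a $\sqrt{2\pi}$-Lipschitz function of a Gaussian variable. Hence (T3) and (5) show that a Lipschitz function $f$ of independent uniform phases satisfies

$$\|\mathcal N(f-\mathbb Ef)\|_{(q)}\le4\,\|\mathcal N(\dot f)\|_{(q)}. \tag{6}$$

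Here and below, a dot denotes the derivative with respect to the phases in the direction $g$.

The next lemma removes the logarithm from the leading term of (T2). Iterating a matrix Khintchine inequality is a known idea; see [17], [18].

**Lemma A.1:** Let $T_1,\dots,T_m$ be real matrices and $T_c=\sum_kc_kT_k$. Suppose that

$$\|T_c\|_F\le\sigma\|c\|\ \text{ for all }c,\qquad \sum_kT_kT_k^T\preceq\tau^2I,\qquad\sum_kT_k^TT_k\preceq\tau^2I .$$

Then, for $q\ge\max\{2,\log2m\}$,

$$\Big\|\max_{\|c\|=1}\|T_cg\|\Big\|_{(q)}\le C(\sigma+\tau\sqrt q).$$

*Proof:* Assume $\tau>0$. The maximum equals $\|X\|$, where $X=[T_1g,\dots,T_mg]$. Fix $m,\sigma,\tau$, and let $a^2$ be the supremum of $\mathbb E\|X\|^2$ over all families satisfying the hypotheses, of all matrix sizes. Then $a^2\le m\sigma^2<\infty$.

Since $\|\mathbb EX^TX\|\le\sigma^2$, (T3) gives
$$\mathbb E\|X\|^2\le\sigma^2+\pi\,\mathbb E\|X^TX'\|,$$
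with $X'$ an independent copy of $X$. Given $X$, the matrix $X^TX'$ is a Gaussian series. Its two variance parameters in (T2) are at most $\tau^2\|X\|^2$ and

$$\max_{\|c\|=1}\|T_c^TX\|_F^2=\max_{\|c\|=1}\|T'_cg\|^2,\qquad T'_cg=(T_c^TT_lg)_{l=1}^m .$$

The new family satisfies $\|T'_c\|_F\le\tau\sigma\|c\|$, as well as

$$\sum_k\|T'_ku\|^2=\sum_{l,k}\|T_k^TT_lu\|^2\le\tau^4\|u\|^2,$$

$$\sum_k\|T_k'^Tv\|^2=\sum_k\Big\|\sum_lT_l^TT_kv_l\Big\|^2\le\tau^2\sum_{k,l}\|T_kv_l\|^2\le\tau^4\|v\|^2 .$$

So $(T'_k/\tau)$ satisfies the original hypotheses, and (T2) yields

$$a^2\le\sigma^2+2\pi\sqrt{2\log2m}\ \tau a .$$

Hence $a\le\sigma+C\tau\sqrt{\log2m}$. Finally, $\|X\|$ is $\tau$-Lipschitz in $g$, so (T1) finishes the proof. ∎

### B. Proof of Theorem 3.1

Put $p=20\log N$ and $\varepsilon=\sqrt{\eta p}$. By the choice of $\eta_0$, we may take $\varepsilon\le1$ smaller than any given absolute constant. Recall that $m\le N$.

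#### 1) Symmetry and basic estimates

Let $U=\mathrm{diag}(e^{j(\beta_0+\beta n)})$. The pairs $(\beta_0,\beta)$ form a compact group acting isometrically by

$$x\mapsto Ux,\qquad z_r\mapsto e^{j\beta r}z_r,\qquad c_r\mapsto e^{j\beta r}c_r .$$

This action sends $M_c$ to $UM_cU^\dagger$ and preserves the law of $(x,z)$. The maps $F$, $b$, $S$, and hence all iterates, are equivariant. Averaging over $\beta$ shows that every bounded equivariant function $c(x,z)\in\mathcal W$ has mean zero.

Let $M_1,\dots,M_m$ correspond to an orthonormal basis of $\mathcal W$, and put $\mu_{ni}=\sum_k|M_k(n,i)|^2$. Then $\mu_{n+r,n}=\|\Pi_re_n\|^2$, so $\sum_i\mu_{ni}\le\eta$.

For diagonal $Y$, the matrix $\sum_kM_kYM_k$ does not depend on the basis. It therefore commutes with every $U$ and is diagonal. Taking $Y=I$ and $Y=e_ne_n^T$ gives

$$\sum_kM_k^2\preceq\eta I,\qquad\sum_k|(M_ky)(n)|^2=\sum_i\mu_{ni}|y(i)|^2 . \tag{7}$$

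For a vector or matrix $Z$ with $N$ rows, define the seminorm

$$\mathcal G(Z)=\max_{\|c\|\le1}\|M_cZ\|_F\le\|Z\|_F .$$

Suppose $Z(g)$ is real-linear, $\|Z(g)\|_F\le\kappa\|g\|$, and $\mathbb E\|M_cZ(g)\|_F^2\le\sigma^2\|c\|^2$. By (7), Lemma A.1 applies to $T_cg=M_cZ(g)$ with $\tau=\kappa\sqrt\eta$. Thus

$$\|\mathcal G(Z(g))\|_{(2p)}\le C(\sigma+\varepsilon\kappa). \tag{8}$$

One may always take $\sigma^2=\|\mathbb EZZ^\dagger\|$. When $Z$ is a vector, this is at most $2\kappa^2$.

Define real matrices $R=R(x)$ and $H_c$ by

$$Rc=\Im(\bar x\odot M_cx),\qquad H_c=\Re(D_x^\dagger M_cD_x)-\mathrm{diag}\,\Re(\bar x\odot M_cx).$$

The matrix $H_c$ is symmetric, and differentiation gives $\dot Rc=H_cg$. By (7), the rows of $R$ have norm at most $\sqrt\eta$, and

$$\|R\|\le\mathcal G(x),\qquad\sum_kH_k^2\preceq4\eta I,\qquad\|H_c\|\le\|M_c\|+\|M_cx\|_\infty . \tag{9}$$

#### 2) The starting point

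**Lemma B.1:** We have

$$\|\mathcal G(x)\|_{(2p)}\le C,\qquad\|\mathcal G(D_xR)\|_{(2p)}\le C\sqrt\eta,\qquad\big\|\,\|R^TR-\tfrac12I\|\,\big\|_{(2p)}\le C\varepsilon .$$

*Proof:* In each case we apply (6) and estimate the derivative conditionally on $x$.

First, $\mathbb Ex=0$ and $\dot x=jx\odot g$, so (8) gives the first bound.

Next, $D_xR$ has mean zero by a common phase rotation. Column $k$ of its derivative is $D_xJ_kg$, where $J_k=j\,\mathrm{diag}(R_k)+H_k$ and $R_k$ is column $k$ of $R$. By (9) and the row bound, both $\sum_kJ_kJ_k^\dagger$ and $\sum_kJ_k^\dagger J_k$ are at most $9\eta I$. So (8) applies with $\sigma=\kappa=3\sqrt\eta$.

Finally, $x(n)$ is independent of $(M_cx)(n)$, which gives $\mathbb E\|Rc\|^2=\|c\|^2/2$. The derivative of $R^TR$ has norm at most $2\max_{\|c\|=1}\|R^TH_cg\|$. For unit $c$,

$$\|H_cR\|_F\le\|M_cD_xR\|_F+\sqrt\eta\,\|M_cx\|\le\mathcal G(D_xR)+\sqrt\eta\,\mathcal G(x).$$

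Apply Lemma A.1 to $T_c=R^TH_c$, with this value of $\sigma$ and with $\tau=2\sqrt\eta\,\mathcal G(x)$. The first two bounds then give the third. ∎

#### 3) Corrections that depend on the starting point

Put

$$\Theta(x,c)=\max\big\{\|M_c\|,\ \|M_cx\|_\infty,\ \mathcal G(S(x,c)-x)\big\}.$$

**Lemma B.2:** Let $c=c(x,z)$ be equivariant and $L$-Lipschitz for the Euclidean distance. With $C_L$ depending only on $L$,

$$\|\Theta(x,c)\|_{(p)}\le C_L\varepsilon,\qquad\|a^\dagger y_r(S(x,c))\|_{(q)}\le C_L\sqrt q\,\|a\|\quad(2\le q\le p).$$

*Proof:* We have $\mathbb Ec=0$. By (5), (6), and (T1), every $\kappa$-Lipschitz seminorm on $\mathcal W$ satisfies

$$\|\mathcal N(c)\|_{(2p)}\le C_L\big(\mathbb E\mathcal N(g)+\kappa\sqrt p\big). \tag{10}$$

*Operator norm.* For $\mathcal N(c)=\|M_c\|$, (7) gives $\kappa\le\sqrt\eta$, and (T2) gives $\mathbb E\mathcal N(g)\le C\varepsilon$. So the $(2p)$-norm of $\|M_c\|$ is at most $C_L\varepsilon$.

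*Entries of $M_cx$.* Fix $n$ and let $I_n=\{i:\mu_{ni}>\eta/p\}$, so that $|I_n|\le p$. Consider the seminorms

$$\mathcal N_1(c)=\sum_{i\in I_n}|M_c(n,i)|,\qquad\mathcal N_2(c)=\Big(\sum_{i\notin I_n}|M_c(n,i)|^2\Big)^{1/2}.$$

Their Gaussian means are at most $\sqrt{p\eta}$ and $\sqrt\eta$. By (7), their Lipschitz constants are at most $\sqrt\eta$ and $\sqrt{\eta/p}$. Hence (10) gives

$$\|\mathcal N_1(c)\|_{(2p)}\le C_L\varepsilon,\qquad\|\mathcal N_2(c)\|_{(2p)}\le C_L\sqrt\eta .$$

The sum $f=\sum_{i\notin I_n}M_c(n,i)x(i)$ has mean zero by a common phase rotation. Given $(x,z)$, its derivative is Gaussian with root mean square at most $L\sqrt\eta+\mathcal N_2(c)$, again by (7). So (6) yields $\|f\|_{(2p)}\le C_L\varepsilon$.

Now $|(M_cx)(n)|\le\mathcal N_1(c)+|f|$, and maximizing over $n$ costs a factor $N^{1/(2p)}\le2$. Thus $\|M_cx\|_\infty$, and by (9) also $\|H_c\|$, has $(2p)$-norm at most $C_L\varepsilon$.

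*Displacement.* Let $s=S(x,c)$ and $u=s-x$. Then $\mathbb Eu=0$ and $\|u\|_\infty\le\|M_cx\|_\infty$. Writing $g_x$ for the part of $g$ that moves $x$,

$$\dot u=j\big[u\odot(g_x+R\dot c)+s\odot H_cg_x\big]+jD_xR\dot c .$$

The bracket is a linear map of $g$ with norm at most $\|M_cx\|_\infty(1+L\mathcal G(x))+\|H_c\|$. By Hölder's inequality, this quantity has $(p)$-norm at most $C_L\varepsilon$. For the last term, (8) holds with $\sigma=L\mathcal G(D_xR)$ and $\kappa=L\mathcal G(x)$. Applying (8) to both terms, and then (6) and Lemma B.1, gives $\|\mathcal G(u)\|_{(p)}\le C_L\varepsilon$.

*Sidelobes.* The variable $a^\dagger y_r(s)$ has mean zero by averaging over $\beta$. Its gradient with respect to the phases of $s$ has norm at most $2\|a\|$. Those phases have derivative $g_x+H_cg_x+R\dot c$. The derivative of $a^\dagger y_r(s)$ is therefore conditionally Gaussian, with root mean square at most $2\|a\|(1+\|H_c\|+L\mathcal G(x))$. Apply (6). ∎

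#### 4) Comparison of two runs

By Lemma B.1 and Markov's inequality, there is an absolute $B\ge1$ with $\Pr(\mathcal G(x)>B)\le e^{-p}$. Call $x$ *regular* if $\mathcal G(x)\le B$ and $R^TR\succeq\frac38I$. For small $\varepsilon$, this holds with probability at least $1-2e^{-p}$. Fix

$$\delta=\frac1{80B^2},\qquad\alpha=\frac1{256B^4},\qquad L=18B .$$

**Lemma B.3:** Let $x,x'$ be regular, and suppose $\Theta(x,c)\le\delta$ and $\Theta(x',c')\le\delta$. Let $c_+,c'_+$ be the updates of $c,c'$ in the runs with data $(x,z),(x',z')$. With $d=\|(x,z)-(x',z')\|$,

$$\|c_+-c'_+\|^2\le(1-\alpha/2)\|c-c'\|^2+147\alpha B^2d^2 .$$

*Proof:* Put $h=c-c'$, $R=R(x)$, $v=Rc$, $v'=R(x')c'$, $s=S(x,c)$, and $s'=S(x',c')$. The vector

$$v-v'-Rh=\Im\big(\bar x\odot M_{c'}(x-x')+(\bar x-\bar x')\odot M_{c'}x'\big)$$

has norm at most $2\delta d$. Entrywise, $|v|,|v'|\le\delta$, so $|e^{jv}-e^{jv'}-j(v-v')|\le\delta|v-v'|$. It follows that

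$$s-s'=jx\odot Rh+\xi,\qquad\|\xi\|\le2d+\delta B\|h\|,\qquad\|s-s'\|\le2B(\|h\|+d). \tag{11}$$

Let $\Delta=F(s)-F(s')-b(z)+b(z')$. The map $b$ is $2$-Lipschitz, and for every $f\in\mathcal W$,

$$\langle f,F(s)-F(s')\rangle=\Re\big[(M_f(s+s'))^\dagger(s-s')\big]. \tag{12}$$

Since $\mathcal G(s+s')\le3B$, we obtain $\|\Delta\|\le8B^2(\|h\|+d)$.

Next, write $s+s'-2x=(x'-x)+(s-x)+(s'-x')$. Using $\|M_h\|\le2\delta$ on the first term and the bounds on $\mathcal G$ on the other two,

$$\|M_h(s+s')-2M_hx\|\le2\delta(d+\|h\|).$$

Also $\Re[(2M_hx)^\dagger(jx\odot Rh)]=2\|Rh\|^2\ge\frac34\|h\|^2$. So (11) and (12) give

$$\begin{aligned}\langle h,\Delta\rangle&\ge\tfrac34\|h\|^2-2B\|h\|(2d+\delta B\|h\|)-4\delta B(\|h\|+d)^2-2d\|h\|\\&\ge\tfrac58\|h\|^2-6Bd\|h\|-\tfrac1{10}d^2\\&\ge\tfrac12\|h\|^2-73B^2d^2 .\end{aligned}$$

Expanding $\|h-\alpha\Delta\|^2$ and using $128\alpha B^4=\frac12$ proves the claim. ∎

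#### 5) Induction and convergence

Let $\mathcal E_t$ be the event that $x$ is regular and $\Theta(x,c_i)\le\delta/2$ for all $i\le t$. These events are invariant under the group. Since $L^2\ge294B^2$, Lemma B.3 shows by induction that $c_{t+1}$ is $L$-Lipschitz on $\mathcal E_t$.

Extend $c_{t+1}$ from $\mathcal E_t$ by (T4), and call the extension $\hat c$. Average $\omega^{-1}\hat c(\omega(x,z))$ over the group elements $\omega$. The result is $L$-Lipschitz and equivariant everywhere, and it equals $c_{t+1}$ on $\mathcal E_t$. Take $\varepsilon$ so small that $eC_L\varepsilon\le\delta/2$. Lemma B.2 and Markov's inequality give

$$\Pr(\mathcal E_t\setminus\mathcal E_{t+1})\le e^{-p}=N^{-20}.$$

Put $\rho=\sqrt{1-\alpha/2}$, and choose $T=O(\log N)$ with $\sqrt N\rho^T/(1-\rho)\le\delta/(2B)$. On $\mathcal E_T$ we have $\|c_1\|\le\alpha(B+2)\sqrt N\le\sqrt N$. Lemma B.3 with $d=0$ gives

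$$\|c_{t+1}-c_t\|\le\sqrt N\rho^t$$

as long as $\Theta(x,c_i)\le\delta$ for all $i\le t$.

For regular $x$, both $\Theta(x,\cdot)$ and $S(x,\cdot)$ are $B$-Lipschitz. By induction, all iterates after time $T$ stay within $\delta/(2B)$ of $c_T$ and satisfy $\Theta\le\delta$. Hence $c_t$ converges geometrically to a fixed point $c^\star$. The code $s^\star=S(x,c^\star)$ satisfies statement 1.

Lemma B.3 now applies at every step on $\mathcal E_T$, so $c^\star$ is $L$-Lipschitz there. Extend it equivariantly as before and apply Lemma B.2. The case $q=2$ gives statement 3. The bound on $\Theta$ gives the first part of statement 2 outside an event of probability $N^{-20}$.

The case $q=p$ gives $|A_{s^\star}(r,i/(8N))|\le C\sqrt{N\log N}$ for all $r$ and $i$, outside an event of probability $8N^{-18}$. By Bernstein's inequality for polynomials, the maximum over all $\nu$ is at most $(1-\pi/8)^{-1}$ times the maximum on this grid. Removing these two events from $\mathcal E_T$ defines $\mathcal E$. Its complement has probability at most $(T+3+8N^2)N^{-20}\le N^{-10}$. ∎

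### C. Proof of Theorem 4.1

**Lemma C.1:** Let $d\ge3$ be an integer and $D=d\log d$. Suppose that bins of total power $P>0$ lie in $k$ cells at lag $r$, and put $T=\sum_ip_ia_{\nu_i}a_{\nu_i}^\dagger$. Set

$$\ell=\frac{8kdD}{N_r},\qquad\lambda=\frac{4Pe^{-2D}}\ell .$$

Let $\Pi$ project onto the eigenvectors of $T$ with eigenvalues above $\lambda$. Then

$$\max_n\|\Pi e_n\|^2\le4\ell,\qquad\mathrm{tr}\big(T(I-\Pi)\big)\le16N_rPe^{-2D}.$$

*Proof:* We construct a short filter that is close to the identity and small on the cells. Identify $\nu$ with $\zeta=e^{-j2\pi\nu}$, and let $\zeta_1,\dots,\zeta_k$ be the cell centers. Put $\tau=4D/N_r$, $\varrho=e^\tau$, and

$$f(\zeta)=\prod_{i=1}^k\left(\frac{1-\bar\zeta_i\zeta}{\varrho-\bar\zeta_i\zeta/\varrho}\right)^d .$$

Each fraction is analytic on $|\zeta|\le\varrho$ and has modulus one on the boundary of that disc. On cell $i$, the $i$th fraction has modulus at most $(\pi/N)/(2\tau)\le1/d$. Thus $|f|\le1$ on the disc, and $|f|\le e^{-D}$ on the cells.

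Write $f-1=\sum_i\beta_i\zeta^i$. By Parseval's identity,

$$\sum_i|\beta_i|^2\le2-2f(0)=2-2e^{-kd\tau}\le\ell .$$

We truncate with the kernel used by Babenko [19]. Let $h=\lceil N_r/2\rceil$ and

$$G(\zeta)=1+\sum_{i<h}\big(1-\varrho^{-2(h-i)}\big)\beta_i\zeta^i .$$

Comparing coefficients shows that, for $|\zeta|=1$,

$$f(\zeta)-G(\zeta)=\frac{\varrho^{-h}}{2\pi}\int_0^{2\pi}\big(f(\varrho\zeta e^{jt})-1\big)e^{-jht}\sum_{i\in\mathbb Z}\varrho^{-|i|}e^{jit}\,dt .$$

The last sum is a Poisson kernel, so $|f-G|\le2\varrho^{-h}\le2e^{-2D}\le e^{-D}$. Hence $|G|\le2e^{-D}$ on the cells, while the coefficients of $G-1$ have squared norm at most $\ell$.

For each $0\le n<N_r$, at least one of $\zeta^nG(\zeta)$ and $\zeta^n\overline{G(1/\bar\zeta)}$ is a polynomial of degree below $N_r$. Its coefficient vector $u$ satisfies

$$\|u-e_n\|^2\le\ell,\qquad u^\dagger Tu\le4Pe^{-2D}=\lambda\ell .$$

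Therefore $\|\Pi u\|^2\le\ell$, and $\|\Pi e_n\|\le2\sqrt\ell$.

The positive semidefinite matrix $T_0=T(I-\Pi)$ satisfies $T_0\preceq T$ and $T_0\preceq\lambda I$. So $\|T_0^{1/2}e_n\|\le2\sqrt{\lambda\ell}$. Squaring and summing over $n$ gives the trace bound. ∎

Let $d$ be the largest integer with $64d^2\log d\le\eta_0\Lambda$. If $w_0$ is small enough, then $d\ge3$, $d^2\log d\ge\gamma\Lambda$, and $\log d\ge\gamma\log(2+\Lambda)$. Hence $D\ge\gamma\psi(\Lambda)$.

At each lag with positive protected power, take $\Pi_r$ from Lemma C.1. Put $\Pi_r=0$ at the other lags, and $\Gamma_r=0$ throughout. The load is at most $64dDw\le\eta_0/\log N$, so Theorem 3.1 applies.

On $\mathcal E$ we have $\Pi_ry_r(s^\star)=0$, so the protected bins at lag $r$ contribute $y_r(s^\star)^\dagger T_0y_r(s^\star)$. Apply statement 3 to the eigenvectors of each $T_0$, and to $a_{\nu_i}$ for each unprotected bin. This gives

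$$\mathbb E[\mathbf 1_{\mathcal E}\phi(s^\star)]\le CN\big(P_{\rm in}e^{-2D}+P_{\rm out}\big).$$

Markov's inequality and statement 2 prove (3). The claim about $s_t$ follows from

$$|A_{s_t}-A_{s^\star}|\le2\sqrt N\|s_t-s^\star\|\le CNe^{-\gamma t}.\qquad∎$$

### D. Proof of Theorem 4.2

If $2K\log N\le w_0N$, the upper bound follows from Theorem 4.1. Otherwise it follows from $\Phi\le1$ by enlarging $C$.

For the lower bound, put $\Lambda=N/K$. Since $\Phi$ is nondecreasing in $K$, it suffices to treat $\Lambda$ larger than an absolute constant. Define

$$t=\lceil\log\Lambda\rceil,\qquad Q=\lfloor K/t\rfloor\ge1,\qquad n=\lceil(N-1)/Q\rceil,\qquad\rho=n^{-1/2}.$$

Then $\Lambda\le n\le3t\Lambda$. For large $\Lambda$, this gives $n\le e^{2t}$ and $2t\le\sqrt n$.

Let $q=\lceil C_1\sqrt n/t\rceil$, with an absolute constant $C_1$ chosen below. Put $J=tq\le(C_1+1)\sqrt n$, and consider the $J$ angles

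$$\theta_{il}=\frac{i\rho}t+\frac l{nq}\in[0,\rho],\qquad0\le i<t,\quad0\le l<q .$$

#### 1) An interpolation estimate

Let $G$ be a polynomial of degree below $n$, with $|G(0)|=1$ and all coefficients of modulus at most one. We claim that

$$\max_{i,l}|G(e^{j\theta_{il}})|\ge e^{-C\sqrt n}. \tag{13}$$

Borwein and Erdélyi [10] proved that such a polynomial has maximum modulus at least $e^{-C_0/\rho}$ on every arc of the unit circle of length $\rho\le1$, with $C_0$ absolute. Choose $\zeta_0$ on the arc $0\le\arg\zeta\le\rho$ with $|G(\zeta_0)|\ge e^{-C_0\sqrt n}$.

Let $G_J$ be the Lagrange interpolant of $G$ at the $J$ nodes $e^{j\theta_{il}}$. On the circle $|\zeta-1|=8\rho$ we have $|G|\le ne^{8\sqrt n}$. Hermite's remainder formula on this circle gives

$$|G(\zeta_0)-G_J(\zeta_0)|\le\tfrac87\,ne^{8\sqrt n}\,7^{-J}.$$

For $C_1$ large, this is at most $|G(\zeta_0)|/2$.

Two nodes with the same $i$ are at least $|l-l'|/(2nq)$ apart. Nodes with different $i$ are at least $|i-i'|\rho/(4t)$ apart. We also have

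$$\prod_{l'\ne l}\frac{|l-l'|}q=\frac{l!\,(q-1-l)!}{q^{q-1}}\ge(2e)^{-(q-1)},$$

and the same inequality with $t$ in place of $q$. Each Lagrange basis polynomial is therefore bounded at $\zeta_0$ by

$$\rho^{J-1}(4en)^{q-1}(8e/\rho)^{(t-1)q}\le(8e)^Jn^{q/2}\le(8e^2)^J .$$

Thus $\frac12e^{-C_0\sqrt n}\le J(8e^2)^J\max_{i,l}|G(e^{j\theta_{il}})|$, which proves (13).

#### 2) The interference map

Give power $1/(QJ)$ to each bin

$$\Big(1,\ \frac hQ-\frac{\theta_{il}}{2\pi Q}\Big),\qquad0\le h<Q .$$

For fixed $h$ and $i$, these frequencies span at most $1/(2\pi Qn)\le1/N$. So the map lies in $Qt\le K$ cells.

For any $s\in\Omega$ and $0\le a<Q$, the polynomial $G_a(\zeta)=\sum_vy_1(s)(a+Qv)\zeta^v$ satisfies the hypotheses of (13). Parseval's identity in $h$ gives

$$\frac1Q\sum_h\Big|A_s\Big(1,\frac hQ-\frac\theta{2\pi Q}\Big)\Big|^2=\sum_{a=0}^{Q-1}|G_a(e^{j\theta})|^2 .$$

Since $Q\ge(N-1)/n$, it follows that

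$$\phi(s)\ge\frac QJe^{-2C\sqrt n}\ge Ne^{-C'\sqrt n}$$

for an absolute $C'$. Finally, $\sqrt n\le C\psi(\Lambda)$. ∎

### E. Proof of Theorem 4.3

At a lag $r$ with $k_r$ bins, let $V$ have columns $a_{\nu_i}$, and let $W_r$ be its range. For frequencies separated by $\delta$, the Montgomery–Vaughan inequality [20] states that the matrix with zero diagonal and off-diagonal entries $1/\sin\pi(\nu_i-\nu_{i'})$ has norm at most $1/\delta$.

Summing the geometric series in $V^\dagger V$ expresses its off-diagonal part as $1/(2j)$ times a difference of two unitary conjugates of that matrix. With $\delta=2/N_r$, we obtain

$$V^\dagger V\succeq(N_r-1/\delta)I=\tfrac12N_rI .$$

Hence $\|\Pi_re_n\|^2\le2k_r/N_r$, and the load is at most four times the cost.

The map $\Gamma_r=V(V^\dagger V)^{-1}\mathrm{diag}(t_i)$ has norm at most $\sqrt2$. Theorem 3.1 now gives

$$V^\dagger y_r(s^\star)=V^\dagger\Pi_ry_r(s^\star)=\mathrm{diag}(t_i)\,z_r .$$

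Taking absolute values completes the proof. ∎
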